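# Tight Generalization Bounds for Gradient Descent with Data-Dependent Example Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Training pipelines often order, select or reweight examples after inspecting them. The stability theory of gradient descent does not cover this practice, because it needs a schedule that is independent of the data. We determine the worst-case generalization error of data-dependent schedules on smooth convex losses. Let $n$ be the sample size, $G$ a bound on the gradients and $\tau$ the sum of the step sizes. Let $\kappa$ be the average per-step KL divergence of the weights from a data-independent schedule. The worst-case expected generalization gap is

$$\Theta\!\left(G^2\tau\Big(\frac1n+\frac{\kappa^{1/4}+\kappa^{1/2}}{\sqrt n}\Big)\right).$$

The bound is dimension-free, has no hidden logarithms, and depends on the number of steps only through $\tau$. In particular, SGD with an arbitrary data-dependent choice of examples has worst-case gap $\Theta(G^2\tau\sqrt{\log n/n})$. The upper bound rests on a geometric result: the set of all models reachable by reweighting has Gaussian width at most $G\tau\sqrt{2\kappa}$.

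## 1 Introduction

Many learning methods decide which examples to emphasize by looking at them. Curricula [1], importance sampling [2], hard-example selection [3], optimized data orders [4], reweighting against a validation set [5] and dynamic task weighting [6] are all based on the update

$$x_{t+1}=x_t-\eta_t\sum_{i=1}^n\lambda_{t,i}\nabla f(x_t,z_i).\tag{1}$$

Here $z_1,\dots,z_n$ are the training examples, and $\lambda_t$ is a probability vector computed from them.

When the weights do not depend on the data, the generalization of (1) is well understood. For smooth convex losses, the worst-case expected gap between test and training loss is of order $G^2\tau/n$, where $\tau=\sum_t\eta_t$ [7, 8]. To our knowledge, the corresponding question for data-dependent weights has remained open.

Each standard tool meets an obstacle. Stability fails because changing one example can change every weight. Uniform convergence over the whole domain needs a sample size proportional to the dimension [9]. PAC-Bayes bounds [10, 11] charge for the divergence of the entire index sequence, so they become vacuous within one epoch if each step uses a constant amount of information about the data. We therefore ask:

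*How much can gradient descent overfit if its example weights may depend arbitrarily on the data?*

We answer this question up to absolute constants. Write

$$\varepsilon(n,\kappa)=\frac1n+\frac{\kappa^{1/4}+\kappa^{1/2}}{\sqrt n}.$$

Our contributions are the following.

- **Geometry.** The models reachable with average per-step divergence $\kappa$ form a set of Gaussian width at most $G\tau\sqrt{2\kappa}$ (Theorem 1). The proof uses an exponential form of the Sudakov–Fernique inequality for firmly nonexpansive maps.
- **Upper bounds.** The expected gap is $O(G^2\tau\,\varepsilon(n,\kappa))$, uniformly over that set (Theorem 2). With weight decay $\mu$, one may replace $\tau$ by $1/\mu$ at every horizon. Nonsmooth losses and sampled gradients cost one additional term (Theorem 3).
- **Lower bounds.** All three terms of $\varepsilon(n,\kappa)$ are necessary (Theorem 4). For constant $\kappa$, the rate $\tau/\sqrt n$ persists on a bounded domain with constant smoothness (Theorem 5).

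Section 2 reviews earlier work, Section 3 sets up the framework, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

**Table 1.** Dimension-free generalization bounds after $T$ steps of size $\eta$.

| Approach | Weights covered | Bound |
|---|---|---|
| Stability [7, 8] | Data-independent | $\Theta(G^2\tau/n)$ |
| Stability plus diameter (cf. [12]) | Budget $\kappa$ | $O(G^2\tau(1/n+\sqrt\kappa))$ |
| PAC-Bayes [10, 11] | Sampled, budget $\kappa$ | At least of order $\sqrt{T\kappa/n}$ times the loss range |
| Localized covers [13] | Any, if steps contract by $1-\Theta(\eta\mu)$ | Order $\log n/\sqrt{\eta\mu n}$ times the loss range |
| **This paper** | **Any, budget $\kappa$** | $\Theta(G^2\tau\,\varepsilon(n,\kappa))$ |

## 2 Related work

**1) Data-independent schedules.** Hardt, Recht and Singer [7] proved the $O(G^2\tau/n)$ bound for SGD. Nikolakakis, Karbasi and Kalogerias [8] gave matching upper and lower bounds for all data-independent batch schedules. Bassily et al. [14] treated nonsmooth losses. Up to constants, these convex upper bounds are the case $\kappa=0$ of Theorems 2 and 3.

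**2) Data-dependent schedules.** The closest works are those of London [10] and Zhou, Lei and Kabán [11], which combine stability with PAC-Bayes. Their bounds involve the total divergence $T\kappa$, whereas ours involve the average $\kappa$. Park, Şimşekli and Erdogdu [13] cover the iterates of contractive SGD by enumerating the last few indices. That bound deteriorates as the step size shrinks. For a dynamic task-weighting method, Chen et al. [15] bound a gradient version of the gap by $O(\sqrt{T/n})$. They obtain $O(1/\sqrt n)$ under strong convexity when the weights move with step size $O(1/T)$.

**3) Techniques.** Our symmetrization swaps only $k$ examples. It interpolates between the stability and transductive arguments of Foster et al. [12], and random subsets play a similar role in [16]. Lemma 1 is in the spirit of the monotone-transport proofs of Gaussian inequalities [17].

Our lower bounds use Feldman's idea of a loss that penalizes directions missed by the sample [9]. They also use the idea of storing the sample in the iterate and decoding it with a maximum of linear functions [18, 19]. For the $\kappa^{1/4}$ term we add padded random partitions [20] and a short helper message, as in secure sketches [21].

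## 3 Gradient descent with data-dependent weights

### 3.1 Generalization and Gaussian width: A primer

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$, with empirical distribution $\mathcal D_S$. Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex with $0\in\mathcal X$, and let $\Pi$ be the projection onto it. The letters $c,C$ denote positive absolute constants. Logarithms are natural, and measurability is assumed throughout.

**Definition 1 (Generalization gap).** For a loss $\ell$,
$$\operatorname{gap}_\ell(x)=\mathbb E_{z\sim\mathcal D}\,\ell(x,z)-\frac1n\sum_{i=1}^n\ell(x,z_i).$$

**Definition 2 (Gaussian width).** For bounded $\mathcal R\subset\mathbb R^d$ and $g\sim N(0,I_d)$, let $w(\mathcal R)=\mathbb E\sup_{x\in\mathcal R}\langle g,x\rangle$.

We use Talagrand's comparison theorem, which follows from generic chaining and the majorizing measure theorem [22, Ch. 2]. Let $(Z_x)_{x\in\mathcal R\cup\{0\}}$ be centered with $Z_0=0$. Suppose $\mathbb Ee^{\theta(Z_x-Z_y)}\le e^{\theta^2K^2\|x-y\|^2/2}$ for all $\theta,x,y$. Then, for $p\ge1$,

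$$\mathbb E\sup_{\mathcal R}Z_x\le CKw(\mathcal R),\qquad \Big\|\sup_{\mathcal R}|Z_x|\Big\|_{L^p}\le CK\Big(w(\mathcal R)+\sqrt p\,\sup_{\mathcal R}\|x\|\Big).\tag{2}$$

A map $J$ is *firmly nonexpansive* if, for all $x,y$,

$$\langle (Jx-x)-(Jy-y),\,Jx-Jy\rangle\le0.\tag{3}$$

Projections onto closed convex sets and proximal maps of convex functions have this property. So does a gradient step of size at most $1/L$ on a convex $L$-smooth function [23].

### 3.2 A general reweighting framework

Fix step sizes $\eta_0,\dots,\eta_{T-1}>0$ and a weight decay $\mu\ge0$. Put

$$\beta_t=1-\mu\eta_t,\qquad \bar\beta_t=\prod_{r=t}^{T-1}\beta_r,\qquad \bar\eta_t=\eta_t\bar\beta_{t+1},\qquad \tau=\sum_{t<T}\bar\eta_t .$$

We always have $\beta_t>0$ below. If $\mu=0$, then $\tau=\sum_t\eta_t$. Otherwise $\mu\bar\eta_t=\bar\beta_{t+1}-\bar\beta_t$, so $\tau\le1/\mu$.

A *schedule* is a sequence $\lambda=(\lambda_t)_{t<T}$ of probability vectors on $[n]$. Fix a *reference schedule* $\pi$ that is independent of $S$. If $\pi$ is random, we condition on it.

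**Definition 3 (Budget).** A schedule has budget $\kappa$ if $\sum_t\bar\eta_t\,\mathrm{KL}(\lambda_t\|\pi_t)\le\kappa\tau$.

The definition does not restrict how the schedule is computed. It covers the following cases.

- **Data-independent batches.** Taking $\pi=\lambda$ gives $\kappa=0$.
- **Mild reweighting.** If $\pi_t$ is uniform and $|n\lambda_{t,i}-1|\le\delta$, then $\kappa=\delta^2$ suffices.
- **Online batch selection.** Draw $B$ examples at random and keep any $b$ of them. With $\pi_t$ uniform on the $B$ examples, $\kappa=\log(B/b)$.
- **Arbitrary batches.** Any choice of $b$ distinct examples per step has $\kappa=\log(n/b)$ relative to uniform weights. Every schedule has budget $\log n$.

### 3.3 The algorithm

> **Algorithm 1: Reweighted gradient descent.** Set $x_0=0$. For $t=0,\dots,T-1$:
>
> 1. Choose $\lambda_t$ by any rule.
> 2. Set $x_{t+1}=\Pi\big(\beta_tx_t-\eta_t\sum_i\lambda_{t,i}\nabla f(x_t,z_i)\big)$.

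Let $\mathcal R_\kappa(S)$ be the set of outputs $x_T$ over all schedules with budget $\kappa$. We bound the gap on this whole set. The rule may therefore be discontinuous, may look ahead, and may even know $\mathcal D$.

## 4 Generalization analysis

### 4.1 Upper bounds

**1) The smooth setting.**

**Assumption 1 (Training loss).** Each $f(\cdot,z)$ is convex and $L$-smooth on $\mathbb R^d$, where $L>0$, and $\|\nabla f(\cdot,z)\|\le G$ on $\mathcal X$. The step sizes satisfy $\eta_t\le1/(L+\mu)$.

**Assumption 2 (Evaluation loss).** Each $\ell(\cdot,z)$ is $G_\ell$-Lipschitz on $\mathcal X$, and $\ell(0,z)$ is integrable.

One may take $\ell=f$ and $G_\ell=G$. The evaluation loss need not be convex.

**Theorem 1 (Width of the reachable set).** *Under Assumption 1, every $S$ satisfies*
$$w(\mathcal R_\kappa(S))\le G\tau\sqrt{2\kappa}.$$

The constant cannot be improved. For the losses $-G\langle e_i,x\rangle$ on $\mathbb R^n$ with $\kappa=\log n$, the reachable set is a simplex of width $(1-o(1))G\tau\sqrt{2\log n}$.

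Theorem 1 makes no sampling assumption, so each $z_i$ may be a whole data source. It therefore bounds the cost of tuning a data mixture.

**Corollary 1.** *Under Assumptions 1 and 2, choose the schedule that minimizes the average of $\ell(x_T,\cdot)$ on $N$ fresh i.i.d. validation examples. Its expected test loss exceeds that of the best schedule by at most $CG_\ell G\tau\sqrt{\log n/N}$.*

There are $nT$ tuned weights here, but the bound has only a $\log n$ factor. Our main upper bound handles the harder case, in which the same data drive the dynamics and measure the loss.

**Theorem 2 (Generalization of every schedule).** *Under Assumptions 1 and 2,*
$$\mathbb E\sup_{x\in\mathcal R_\kappa(S)}\operatorname{gap}_\ell(x)\le CG_\ell G\tau\,\varepsilon(n,\kappa).$$
*Moreover, with probability at least $1-\delta$,*
$$\sup_{x\in\mathcal R_\kappa(S)}|\operatorname{gap}_\ell(x)-\operatorname{gap}_\ell(0)|\le CG_\ell G\tau\sqrt{\frac{1+\kappa+\log(1/\delta)}{n}}.$$

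Applying the theorem to $\ell=\pm f$ gives the following.

**Corollary 2.** *Under Assumption 1, mini-batch gradient descent with batch size $b$ and any selection rule satisfies*
$$|\mathbb E\operatorname{gap}_f(x_T)|\le CG^2\min\Big\{\sum_t\eta_t,\frac1\mu\Big\}\sqrt{\frac{\log(en/b)}{n}}.$$

Two consequences deserve mention. First, with weight decay the bound holds after any number of epochs. Second, the stability rate $G^2\tau/n$ survives relative weight perturbations of order $1/n$. Perturbations of size $\delta\in[1/n,1]$ cost $G^2\tau\sqrt{\delta/n}$.

**2) The nonsmooth and sampled setting.** Let $\mu=0$ and $x_{t+1}=\Pi(x_t-\eta_t\hat u_t)$, where $\|\hat u_t\|\le G$. Suppose that, given $S$, the past and $\lambda_t$, the mean of $\hat u_t$ is $\sum_i\lambda_{t,i}u_{t,i}$ with $u_{t,i}\in\partial f(x_t,z_i)$. This includes SGD with an index drawn from $\lambda_t$.

**Theorem 3.** *Let each $f(\cdot,z)$ be convex and $G$-Lipschitz on $\mathbb R^d$, and let Assumption 2 hold. If $\lambda$ has budget $\kappa$ almost surely, then for any fixed step sizes,*
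$$|\mathbb E\operatorname{gap}_\ell(x_T)|\le CG_\ell G\tau\,\varepsilon(n,\kappa)+5G_\ell G\Big(\sum_t\eta_t^2\Big)^{1/2}.$$

The extra term also appears for data-independent schedules [14].

### 4.2 Lower bounds

In this subsection $\mu=0$, $\eta_t=\eta$, $\tau=\eta T$, and $\pi_t$ is uniform. The training and evaluation losses coincide.

**Theorem 4 (Tightness for every budget).** *Let $n\ge C$, $T\ge n$, $0\le\kappa\le\log n$ and $G,\eta>0$. There are a dimension $d$, a distribution $\mathcal D$, a loss satisfying Assumption 1 with $\mathcal X=\mathbb R^d$ and $L=1/\eta$, and a rule with budget $\kappa$, such that*
$$\mathbb E\operatorname{gap}_f(x_T)\ge cG^2\tau\,\varepsilon(n,\kappa).$$
*If $\kappa=\log(n/b)$ for an integer $b\le cn$, the rule can be a choice of mini-batches of size $b$.*

The iterates in Theorem 4 travel a distance of order $G\tau$. The growth in $\tau$ does not depend on this.

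**Theorem 5 (Bounded domain).** *Let $n\ge C$, $\eta\le1$ and $C\le\tau\le\frac13\sqrt{n/\log n}$. There are a problem satisfying Assumption 1 with $G=2$, $L=1$ and $\mathcal X$ a ball of radius $6$, and a rule with budget $\log4$, such that $\mathbb E\operatorname{gap}_f(x_T)\ge c\,\tau/\sqrt n$.*

## 5 Conclusion and discussions

On smooth convex losses, data-dependent weights raise the worst-case gap from $G^2\tau/n$ to $G^2\tau\,\varepsilon(n,\kappa)$. No rule can overfit while $G^2\tau\ll\sqrt{n/\log n}$, whatever the dimension and the number of steps.

Our lower bounds use adversarial rules, and particular rules may do better. Theorem 4 also uses a very large dimension, no weight decay, and $L\tau\ge n$. We have not determined the best bound for small budgets when $L\tau$ is bounded.

## References

[1] Y. Bengio, J. Louradour, R. Collobert, J. Weston. Curriculum learning. ICML 2009.

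[2] P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. ICML 2015.

[3] K. Kawaguchi, H. Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. AISTATS 2020.

[4] Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. NeurIPS 2022.

[5] M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. ICML 2018.

[6] O. Sener, V. Koltun. Multi-task learning as multi-objective optimization. NeurIPS 2018.

[7] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML 2016.

[8] K. Nikolakakis, A. Karbasi, D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv, 2023.

[9] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS 2016.

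[10] B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. NeurIPS 2017.

[11] S. Zhou, Y. Lei, A. Kabán. Toward better PAC-Bayes bounds for uniformly stable algorithms. NeurIPS 2023.

[12] D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, K. Sridharan. Hypothesis set stability and generalization. NeurIPS 2019.

[13] S. Park, U. Şimşekli, M. Erdogdu. Generalization bounds for stochastic gradient descent via localized ε-covers. NeurIPS 2022.

[14] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS 2020.

[15] L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance. arXiv:2305.20057.

[16] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. NeurIPS 2019.

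[17] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. Arch. Ration. Mech. Anal., 2002.

[18] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT 2025.

[19] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. NeurIPS 2024.

[20] M. Mendel, A. Naor. Ramsey partitions and proximity data structures. J. Eur. Math. Soc., 2007.

[21] Y. Dodis, L. Reyzin, A. Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. EUROCRYPT 2004.

[22] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[23] H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.

[24] F. Orabona, D. Pál. Optimal non-asymptotic lower bound on the minimax regret of learning with expert advice. arXiv, 2015.

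## Appendix A. Proofs of the upper bounds

We prove Theorems 1 and 2 for every recursion

$$x_0=0,\qquad x_{t+1}=\Pi\Big(\beta_t\sum_i\lambda_{t,i}J_{t,z_i}(x_t)\Big),\tag{4}$$

where each $J_{t,z}$ is firmly nonexpansive and $\beta_t\|J_{t,z}x-x\|\le G\eta_t$ on $\mathcal X$. Algorithm 1 is the case $J_{t,z}=\mathrm{Id}-(\eta_t/\beta_t)\nabla f(\cdot,z)$, since $\eta_t/\beta_t\le1/L$. We have $\|x_{t+1}\|\le\beta_t\|x_t\|+G\eta_t$, so $\|x_T\|\le G\tau$.

**Lemma 1 (Exponential comparison).** *Let $(x_\alpha,P_\alpha)$ be a finite family in $\mathbb R^d\times\mathbb R$. Let $J$ be firmly nonexpansive with $\|Jx_\alpha-x_\alpha\|\le\delta$ for all $\alpha$. Define*
$$h(g)=\max_\alpha\{\langle g,x_\alpha\rangle-P_\alpha\},\qquad h^J(g)=\max_\alpha\{\langle g,Jx_\alpha\rangle-P_\alpha\}.$$
*For standard Gaussian $g$ and every $\theta>0$,*
$$\mathbb Ee^{\theta(h^J-h)}\le e^{\theta^2\delta^2/2}.$$
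*In particular, $\mathbb Eh^J\le\mathbb Eh$.*

*Proof.* Put $y_\alpha=Jx_\alpha$ and $v_\alpha=y_\alpha-x_\alpha$. In the maximum defining $h^J$, keep one index for each distinct pair $(y_\alpha,P_\alpha)$. Let $\Omega_\alpha$ be the set of $g$ for which $\alpha$ is the unique maximizer. These sets partition $\mathbb R^d$ up to a null set, and $h^J-h\le\langle g,v_\alpha\rangle$ on $\Omega_\alpha$. With $\gamma$ the Gaussian measure, completing the square gives

$$\mathbb Ee^{\theta(h^J-h)}\le\sum_\alpha\int_{\Omega_\alpha}e^{\theta\langle g,v_\alpha\rangle}d\gamma(g)=\sum_\alpha e^{\theta^2\|v_\alpha\|^2/2}\,\gamma(\Omega_\alpha-\theta v_\alpha).$$

It suffices to show that the translated sets are disjoint. Suppose $g-\theta v_\alpha=g'-\theta v_{\alpha'}$ with $g\in\Omega_\alpha$, $g'\in\Omega_{\alpha'}$ and $\alpha\ne\alpha'$. Adding the two strict optimality inequalities gives

$$0<\langle g-g',y_\alpha-y_{\alpha'}\rangle=\theta\langle v_\alpha-v_{\alpha'},y_\alpha-y_{\alpha'}\rangle,$$

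which contradicts (3). The last claim follows from Jensen's inequality as $\theta\downarrow0$. ∎

Fix $I\subseteq[n]$ and alternative examples $(z_i')_{i\in I}$. Let $\mathcal R_I$ be the union of $\mathcal R_\kappa(\tilde S)$ over all $\tilde S$ obtained from $S$ by replacing $z_i$ with $z_i'$ on some subset of $I$.

**Lemma 2.** $\;w(\mathcal R_I)\le G\tau\sqrt{2\kappa}+2G\sum_t\bar\eta_t\pi_t(I)$.

*Proof.* By monotone convergence it suffices to consider finitely many runs $\alpha$. Run $\alpha$ has a sample $(z_i^\alpha)$, a schedule $\lambda^\alpha$ with budget $\kappa$, and iterates $x_t^\alpha$. Fix $s>0$ and set

$$P_t^\alpha=\frac Gs\sum_{r<t}\bar\eta_r\,\mathrm{KL}(\lambda_r^\alpha\|\pi_r),\qquad h_t(g)=\max_\alpha\{\bar\beta_t\langle g,x_t^\alpha\rangle-P_t^\alpha\}.$$

Fix $t$. Define $h_t^z$ like $h_t$, with $J_{t,z}x_t^\alpha$ in place of $x_t^\alpha$, and let $\xi_z=(h_t^z-h_t)/(G\bar\eta_t)$. Apply Lemma 1 with offsets $P_t^\alpha/\bar\beta_t$ and $\delta=G\eta_t/\beta_t$. Since $\bar\beta_t\delta=G\bar\eta_t$, we get $\mathbb Ee^{\theta\xi_z}\le e^{\theta^2/2}$ for all $\theta>0$.

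Put $\xi_i=\xi_{z_i}$ for $i\notin I$, and $\xi_i=\max(\xi_{z_i},\xi_{z_i'})$ for $i\in I$. For $i\in I$ we claim

$$\mathbb Ee^{s\xi_i}\le(1+2s)e^{s^2/2}.\tag{5}$$

If $s\ge1/2$, bound the exponential of the maximum by the sum of the two exponentials. If $s<1/2$, Jensen's inequality gives $\mathbb Ee^{s\xi_i}\le(\mathbb Ee^{\xi_i})^s\le(2\sqrt e)^s$. The last expression is convex in $s$, equals $1$ at $0$, and is below $2$ at $1/2$. It is therefore at most $1+2s$.

Let $y^\alpha=\beta_t\sum_i\lambda^\alpha_{t,i}J_{t,z_i^\alpha}x_t^\alpha$ be the point before projection. Then

$$\begin{aligned}\bar\beta_{t+1}\langle g,y^\alpha\rangle-P_{t+1}^\alpha
&\le h_t+G\bar\eta_t\Big(\sum_i\lambda^\alpha_{t,i}\xi_i-\frac1s\mathrm{KL}(\lambda_t^\alpha\|\pi_t)\Big)\\
&\le h_t+\frac{G\bar\eta_t}{s}\log\sum_i\pi_{t,i}e^{s\xi_i},\end{aligned}$$

by the Gibbs variational inequality. The right side does not depend on $\alpha$. By Lemma 1 with $J=\Pi$, projecting the points $y^\alpha$ does not increase the expected maximum of the left side. Jensen's inequality and (5) now give

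$$\mathbb Eh_{t+1}\le\mathbb Eh_t+\frac{G\bar\eta_t}{s}\log\Big(e^{s^2/2}\big(1+2s\,\pi_t(I)\big)\Big)\le\mathbb Eh_t+G\bar\eta_t\Big(\frac s2+2\pi_t(I)\Big).$$

Since $h_0=0$ and $P_T^\alpha\le G\kappa\tau/s$,

$$\mathbb E\max_\alpha\langle g,x_T^\alpha\rangle\le G\tau\Big(\frac\kappa s+\frac s2\Big)+2G\sum_t\bar\eta_t\pi_t(I).$$

Take the infimum over $s>0$. ∎

### A.1 Smooth losses

**Proof of Theorem 1.** Take $I=\emptyset$ in Lemma 2. ∎

**Proof of Corollary 1.** Condition on $S$, and take $\pi_t$ uniform. The expected excess is at most the expected supremum of test loss minus validation loss over the fixed compact set $\mathcal R_{\log n}(S)$. Subtract $\ell(0,\cdot)$, symmetrize, and apply (2) with $K=2G_\ell/\sqrt N$. Then use Theorem 1. ∎

**Proof of Theorem 2.** Replace $\ell$ by $\ell-\ell(0,\cdot)$. This subtracts $\operatorname{gap}_\ell(0)$, which has mean zero.

Fix $k\in[n]$, and let $z_1',\dots,z_n'$ be an independent sample. The average over $[n]$ equals the mean, over all $k$-subsets $I$, of the average over $I$. Jensen's inequality and $\mathcal R_\kappa(S)\subseteq\mathcal R_I$ give

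$$\mathbb E\sup_{\mathcal R_\kappa(S)}\operatorname{gap}_\ell\le\binom nk^{-1}\sum_{|I|=k}\mathbb E\sup_{x\in\mathcal R_I}\frac1k\sum_{i\in I}\big(\ell(x,z_i')-\ell(x,z_i)\big).$$

Swapping $z_i$ and $z_i'$ for $i\in I$ preserves both their joint law and the set $\mathcal R_I$. We may therefore multiply the summands by independent random signs. Given the data, Hoeffding's lemma shows that the signed process satisfies the hypothesis of (2) with $K=2G_\ell/\sqrt k$. The mean of $\pi_t(I)$ over $I$ is $k/n$. Hence (2) and Lemma 2 yield

$$\mathbb E\sup_{\mathcal R_\kappa(S)}\operatorname{gap}_\ell\le CG_\ell G\tau\Big(\sqrt{\frac\kappa k}+\frac{\sqrt k}{n}\Big).$$

If $\kappa\le1$, choose $k=\max\{1,\lceil n\sqrt\kappa\rceil\}$. The bracket is then at most $2\kappa^{1/4}/\sqrt n+1/n$. If $\kappa>1$, choose $k=n$. The bracket is then at most $2\sqrt{\kappa/n}$.

For the tail bound, take $I=[n]$ and apply the same symmetrization to the $p$-th moment of $\sup|\operatorname{gap}_\ell|$. The second inequality in (2) bounds its $L^p$ norm by $CG_\ell G\tau(\sqrt\kappa+\sqrt p)/\sqrt n$. Apply Markov's inequality with $p=1+\log(1/\delta)$. ∎

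### A.2 Nonsmooth losses and sampled gradients

**Proof of Theorem 3.** Let $y_t$ follow (4) with the same weights $\lambda_t$ and with $J_{t,z}=\operatorname{prox}_{\eta_tf(\cdot,z)}$. Theorem 2, applied to $\pm\ell$, bounds $|\mathbb E\operatorname{gap}_\ell(y_T)|$.

Write $J_{t,z_i}y_t=y_t-\eta_tv_i$, where $v_i\in\partial f(y_t-\eta_tv_i,z_i)$ and $\|v_i\|\le G$. Monotonicity of the subdifferential gives

$$\langle u_{t,i}-v_i,\,x_t-y_t\rangle\ge-\eta_t\langle u_{t,i}-v_i,v_i\rangle\ge-\eta_tG^2/4.$$

Use that $\Pi$ is nonexpansive, expand the square, and take conditional expectations. This yields

$$\mathbb E\|x_{t+1}-y_{t+1}\|^2\le\mathbb E\|x_t-y_t\|^2+\big(\tfrac12+4\big)G^2\eta_t^2.$$

Sum over $t$. The theorem follows because $\operatorname{gap}_\ell$ is $2G_\ell$-Lipschitz and $2\sqrt{4.5}<5$. ∎

## Appendix B. Proofs of the lower bounds

We use two standard facts.

- **Codes.** There are at least $e^{k/8}$ binary words of length $k$ with pairwise Hamming distance greater than $k/4$. This follows from greedy packing and Hoeffding's inequality.
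- **Binomial maxima [24].** There are absolute constants $c_1,M_0>0$ such that, for $M_0\le M\le e^{n/3}$ and independent $X_j\sim\mathrm{Bin}(n,1/2)$,
$$\mathbb E\max_{j\le M}(X_j/n-1/2)\ge c_1\sqrt{\log M/n}.\tag{6}$$

All sample spaces $\mathcal Z$ below are finite. For a polytope $Q\ni0$, define

$$\Phi_Q(v)=\max_{q\in Q}\{\langle q,v\rangle-\|q\|^2\}.$$

This function is convex. Its gradient is the maximizer, which is the projection of $v/2$ onto $Q$. So $\Phi_Q$ is $\frac12$-smooth. A point $q\in Q$ is the maximizer if and only if

$$\langle v-2q,q'-q\rangle\le0\quad\text{for every vertex }q'\text{ of }Q.\tag{7}$$

Let $H(y)=\max_{0\le\vartheta\le1/4}(\vartheta y-2\vartheta^2)$, with maximizer $\vartheta(y)$. Both vanish for $y\le0$. The function $H$ is nondecreasing, and $H(y)\ge\frac18\min(y,y^2)$ for $y\ge0$.

**Lemma 3 (Penalizing the complement of a set).** *Let $(e_A)$ be unit vectors indexed by a family of subsets of $\mathcal Z$, and let*
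$$Q_z=\operatorname{conv}\big(\{0\}\cup\{\tfrac14(e_A,1):z\notin A\}\big).$$
*Suppose $v=(u,\omega)$ satisfies $\langle e_{A'},u\rangle+\omega\le0$ for all $A'\ne A$. With $y=\langle e_A,u\rangle+\omega$,*
$$\Phi_{Q_z}(v)=H(y)\,\mathbf 1[z\notin A],\qquad\nabla\Phi_{Q_z}(v)=\vartheta(y)\,\mathbf 1[z\notin A]\,(e_A,1).$$

*Proof.* Let $q$ be the claimed gradient. By the definition of $\vartheta$, condition (7) holds for $q'=0$, and for $q'=\frac14(e_A,1)$ if $z\notin A$. In particular $\langle v-2q,q\rangle\ge0$. Every other vertex satisfies $\langle v,q'\rangle\le0$ and $\langle q,q'\rangle\ge0$, so (7) holds for it too. ∎

**Lemma 4 (Separation implies overfitting).** *Let $a:\mathcal Z\to\mathbb R^D$ satisfy $\|a\|\le2$. Call some samples* good. *Assign to each good $S$ a probability vector $\lambda(S)$ and a set $A_S\subseteq\mathcal Z$ with $\Delta_S:=\mathcal D_S(A_S)-\mathcal D(A_S)\ge0$. Put*
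$$m_S=\sum_i\lambda_i(S)a(z_i),\qquad U_S=\Big\langle\frac1n\sum_ia(z_i)-\mathbb Ea,\;m_S\Big\rangle.$$
*Let $T\ge2$ and $\frac1{2T}\le\rho\le1$. Suppose that, for good $S$ and $S'$,*
$$A_S\ne A_{S'}\implies\|m_S-m_{S'}\|\ge\rho.$$
*Then there is a convex, $4$-Lipschitz, $1$-smooth loss with the following properties. For good $S$, running $T$ unit steps with weights $\lambda(S)$ gives*
$$\operatorname{gap}_f(x_T)\ge T\big(2^{-18}\rho\,\Delta_S+\min(U_S,0)\big).$$
*For any sample and any weights, $|\operatorname{gap}_f(x_T)|\le32T$.*

*Proof.* Let $M_S=(1,m_S)$ and $\hat m_S=M_S/\|M_S\|$, so $1\le\|M_S\|\le\sqrt5$. The parallelogram spanned by $M_S$ and $M_{S'}$ has area at least $\|m_S-m_{S'}\|$. If $A_S\ne A_{S'}$, the sine of their angle is therefore at least $\rho/5$, and

$$1-\langle\hat m_S,\hat m_{S'}\rangle\ge\rho^2/50.\tag{8}$$

*The loss.* Take orthonormal vectors $e_A$, one for each set that occurs, and define $Q_z$ as in Lemma 3. Put $\zeta=\rho/30$ and $q_S=(\hat m_S/4,-\zeta e_{A_S})$. Let $Q$ be the convex hull of $0$ and all the $q_S$. For $x=(p,u,\omega)$ define

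$$f(x,z)=-\langle(1,a(z)),p\rangle-\omega+\Phi_Q(p,u)+\Phi_{Q_z}(u,\omega-T).$$

This loss is convex, $1$-smooth and $4$-Lipschitz, and $f(0,z)=0$. Since $\|x_T\|\le4T$, the last claim follows.

*The trajectory.* Fix a good $S$ and write $A=A_S$. We claim that, for $1\le t\le T$,

$$p_t=\gamma_t\hat m_S,\quad\gamma_t=t\|M_S\|-\tfrac{t-1}4,\quad u_t=h_te_A,\quad h_t\le\zeta(t-1),\quad\omega_t\le t.\tag{9}$$

Both $\Phi$ terms have zero gradient at $x_0=0$. So $x_1=(M_S,0,1)$, and (9) holds for $t=1$.

Assume (9) at time $t$. Then

$$(p_t,u_t)-2q_S=\big((\gamma_t-\tfrac12)\hat m_S,\,(h_t+2\zeta)e_A\big),$$

where $\gamma_t-\frac12\ge t/2$ and $h_t+2\zeta\le2\zeta t$. We check (7) for $q=q_S$.

- If $q'=q_{S'}$ with $A_{S'}=A$, its left side is $\frac14(\gamma_t-\frac12)(\langle\hat m_S,\hat m_{S'}\rangle-1)\le0$.
- If $q'=q_{S'}$ with $A_{S'}\neq A$, then by (8) it is at most $-t\rho^2/400+2\zeta^2t\le0$.
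- If $q'=0$, it is at most $-t/8+2\zeta^2t\le0$.

Thus $\nabla\Phi_Q(p_t,u_t)=q_S$. Lemma 3 applies because $\omega_t\le T$. With $y_t=h_t+\omega_t-T$, we obtain

$$p_{t+1}=p_t+M_S-\hat m_S/4,\qquad h_{t+1}=h_t+\zeta-\bar\vartheta_t,\qquad\omega_{t+1}=\omega_t+1-\bar\vartheta_t.$$

Here $\bar\vartheta_t=\vartheta(y_t)\sum_{i:z_i\notin A}\lambda_i(S)$ lies in $[0,\frac14]$ and vanishes when $y_t\le0$. This proves (9).

*The gap.* We have $y_1=1-T$. The increments of $y_t$ equal $1+\zeta$ until $y_t$ is positive, and are at least $(1+\zeta)/2$ afterwards. Hence

$$y_T\ge\zeta(T-1)/2\ge\rho T/120\ge1/240,$$

and so $H(y_T)\ge2^{-18}\rho T$. Terms of $f$ that do not involve $z$ cancel in the gap. Therefore

$$\operatorname{gap}_f(x_T)=\frac{\gamma_T}{\|M_S\|}U_S+H(y_T)\Delta_S,$$

where $0\le\gamma_T/\|M_S\|\le T$. ∎

### B.1 Unbounded domain

**Proof of Theorem 4.** It suffices to treat $\eta=1$ and $G=4$. Indeed, with $\nu=G/4$, the loss $\eta\nu^2f(x/(\eta\nu),z)$ is $G$-Lipschitz and $1/\eta$-smooth. With step size $\eta$, its iterates are multiplied by $\eta\nu$ and its gap by $\eta\nu^2$.

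We apply Lemma 4 three times, once for each term of $\varepsilon(n,\kappa)$. In each case $\mathcal D$ is uniform on $\mathcal Z$, and samples that are not good receive uniform weights.

**1) The term $1/n$.** Let $|\mathcal Z|=n^4$ and let $a(z)=e_z$ be the standard basis vector. Call $S$ good if its entries are distinct. This fails with probability at most $n^{-2}$. Use uniform weights and $A_S=\{z_1,\dots,z_n\}$. Then $\rho=1/n$ is valid, $\Delta_S\ge1/2$, and $U_S=1/n-n^{-4}\ge0$. For large $n$, the expected gap is at least $cT/n$.

**2) The term $\kappa^{1/4}/\sqrt n$.** Let $r=\lfloor n\min(\sqrt\kappa,1)/16000\rfloor$ and $k=16r\le n/1000$. If $r=0$, then $\varepsilon(n,\kappa)=O(1/n)$ and part 1 suffices. Assume $r\ge1$.

The weights will write a $k$-bit message into $m_S$. Two samples with the same message will either select the same set or differ in at least $r$ examples.

An example is $z=(j,s,\mathbf b)$. It consists of a *bucket* $j\in[k]$, a sign $s\in\{\pm1\}$, and bits $\mathbf b_{\chi,l}$ for $1\le\chi\le4^r$ and $1\le l\le2^n$. Set $a(z)=(e_z,\,se_j)$ and $A_{\chi,l}=\{z:\mathbf b_{\chi,l}=1\}$.

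*Choosing the set.* Let $N_{\chi,l}$ count the training examples outside $A_{\chi,l}$. These counts are independent $\mathrm{Bin}(n,1/2)$ variables. Put $\theta=\lfloor n/4\rfloor$. Say that $\chi$ *fits* $S$ if some $l$ has $N_{\chi,l}\le\theta+r-1$, and the first such index, denoted $l_\chi(S)$, has $N_{\chi,l}\le\theta$.

Such an index exists with probability at least $1-(1-2^{-n})^{2^n}\ge1/2$. For $N\sim\mathrm{Bin}(n,1/2)$ and $\theta\le i<n$,

$$\frac{\Pr(N\le i+1)}{\Pr(N\le i)}\le1+\frac{n-i}{i+1}\le4.$$

So each $\chi$ fits with probability at least $\frac12\cdot4^{-(r-1)}$. By independence, some $\chi$ fits with probability at least $1-e^{-2}$.

Let $\chi(S)$ be the first $\chi$ that fits, and set $A_S=A_{\chi,l_\chi(S)}$ for this $\chi$. Then $\Delta_S\ge1/4$. If none fits, set $\chi(S)=0$ and $A_S=\emptyset$.

Suppose $S$ and $S'$ each have distinct entries, $\chi$ fits both, and $|S\setminus S'|\le r-1$. Their counts differ by at most $r-1$. This gives $l_\chi(S')\le l_\chi(S)$, and by symmetry equality. Hence

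$$\chi(S)=\chi(S')\ \text{ and }\ A_S\ne A_{S'}\implies|S\setminus S'|\ge r.\tag{10}$$

*Good samples.* Let $n_{j,s}$ count the examples in cell $(j,s)$. Call bucket $j$ *light* if $\min_sn_{j,s}<n/(4k)$. Call $S$ good if its entries are distinct and fewer than $r$ buckets are light.

If $r$ buckets are light, then some $r$ cells hold fewer than $n/64$ examples in total, while their expected total is $n/32$. By Chernoff and union bounds, $S$ fails to be good with probability at most

$$2^{2k}e^{-n/256}+n^22^{-2^n}\le2e^{-n/400}.$$

*Choosing the weights.* Since $e^{k/8}\ge4^r+1$, there are words $\sigma^0,\dots,\sigma^{4^r}\in\{0,1\}^k$ with pairwise distance greater than $4r$. Put $D_j=n_{j,1}-n_{j,-1}$. If bucket $j$ is not light, choose $\xi_j\in\{0,1\}$ so that $D_j+\xi_j\equiv\sigma_j^{\chi(S)}\pmod2$. Give each example in cell $(j,s)$ the weight

$$\frac1n\Big(1+\frac{s\,\xi_j}{2n_{j,s}}\Big).$$

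In light buckets, put $\xi_j=0$ and use weight $1/n$. The weights sum to one and are at least $1/(2n)$. They also satisfy

$$\mathrm{KL}(\lambda\|\mathrm{unif})\le\frac1n\sum_i(n\lambda_i-1)^2\le\frac{2k^2}{n^2}\le\kappa.$$

Coordinate $j$ of the second block of $m_S$ equals $(D_j+\xi_j)/n$.

*Separation.* Let $S,S'$ be good with $A_S\ne A_{S'}$. If $\chi(S)=\chi(S')$, then by (10) the first blocks of $m_S$ and $m_{S'}$ are at distance at least $\sqrt r/(2n)$. Otherwise, the two words differ on at least $2r$ buckets that are light for neither sample. On each of these the parities differ, so the second blocks differ by at least $1/n$. Thus $\rho=\sqrt r/(2n)$ is valid.

Finally,

$$U_S=\frac1n-\frac1{|\mathcal Z|}+\frac1{n^2}\sum_jD_j(D_j+\xi_j)\ge0,$$

because $D_j$ is an integer and $\xi_j\in\{0,1\}$. For large $n$, Lemma 4 gives an expected gap of at least $cT\sqrt r/n$. This is of order $T\min(\kappa,1)^{1/4}/\sqrt n$.

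**3) The term $\sqrt{\kappa/n}$.** Parts 1 and 2 cover $\kappa\le\kappa_0$ for any absolute constant $\kappa_0$. Assume $\kappa\ge\kappa_0$, and put $M=\lfloor e^{\kappa/2}\rfloor\le\sqrt n$.

Let $z=(j,\mathbf b)\in[M]\times\{0,1\}^M$ and $a(z)=e_j$. Put $A_1=\emptyset$ and $A_\chi=\{z:\mathbf b_\chi=1\}$ for $2\le\chi\le M$. Let $\chi(S)$ be the first maximizer of $\mathcal D_S(A_\chi)-\mathcal D(A_\chi)$, and set $A_S=A_{\chi(S)}$.

Call $S$ good if every bucket count $n_j$ is at least $n/(2M)$. This fails with probability at most $\sqrt n\,e^{-\sqrt n/8}$. For good $S$, use uniform weights on bucket $\chi(S)$. Their divergence is at most $\log(2M)\le\kappa$. If $\kappa=\log(n/b)$, that bucket has at least $b$ examples, and we may instead use any $b$ of them.

In both cases $m_S=e_{\chi(S)}$, so $\rho=1$ is valid. Also $U_S=n_{\chi(S)}/n-1/M$. The index $\chi(S)$ depends only on the bits and is independent of the counts. Hence $\mathbb E|n_{\chi(S)}/n-1/M|\le1/\sqrt{Mn}$. By (6) and Lemma 4, the expected gap is at least

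$$T\Big(2^{-18}c_1\sqrt{\frac{\log(M-1)}n}-\frac1{\sqrt{Mn}}-33\sqrt n\,e^{-\sqrt n/8}\Big).$$

This is at least $cT\sqrt{\kappa/n}$ when $\kappa_0$ and $n$ are large enough. Choosing the best of the three constructions proves the theorem. ∎

### B.2 Bounded domain

**Proof of Theorem 5.** Split the run into two phases. The second has $\lceil1/\eta\rceil$ steps, with total step size $\tau_2\in[1,2]$. The first has total step size $\tau_1=\tau-\tau_2$. Put $k=\lfloor\tau_1^2/16\rfloor$ and $R=\tau_1/\sqrt k$. Then $k\le n/(144\log n)$, and $R\in[4,5]$ for large $\tau$.

*The loss.* Take $\lceil e^{k/8}\rceil$ words $\sigma\in\{\pm1\}^k$ with pairwise distance greater than $k/4$. The unit vectors $\hat\sigma=\sigma/\sqrt k$ have pairwise inner products at most $1/2$.

An example is a uniformly random $z=(j,s,s',\mathbf b)$, with $j\in[k]$, two signs, and one bit for each word. Let $A_\sigma=\{z:\mathbf b_\sigma=1\}$, except that one fixed word is assigned $\emptyset$. Define $Q_z$ as in Lemma 3 with $e_{A_\sigma}=\hat\sigma$, and put

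$$f((p,\omega),z)=-s\,p_j-s'\omega+\Phi_{Q_z}(p,\omega-R).$$

This loss is convex, $2$-Lipschitz and $1$-smooth, and it vanishes at $0$.

*The rule.* Call $S$ good if each of the $4k$ cells $(j,s,s')$ holds at least $n/(8k)$ examples. This fails with probability at most $4ke^{-n/(32k)}\le n^{-3}$. On failure use uniform weights. The gap is then at least $-24$.

For good $S$, choose $\sigma$ to maximize $\Delta=\mathcal D_S(A_\sigma)-\mathcal D(A_\sigma)$, so $\Delta\ge0$. In the first phase, give mass $1/(2k)$ to each cell with $s=\sigma_j$. In the second, give mass $1/(2k)$ to each cell with $s'=1$. Spread the mass evenly within cells. Every weight is at most $4/n$, so the budget is $\log4$.

*The trajectory.* The linear term moves the iterate with velocity $(\hat\sigma/\sqrt k,0)$ in the first phase and $(0,1)$ in the second. We show by induction that $p_t=R_t\hat\sigma$ with $0\le R_t\le R$, and that $0\le\omega_t\le2$. At such a point, every other word satisfies

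$$\langle\hat\sigma',p_t\rangle+\omega_t-R\le R/2+2-R\le0.$$

So Lemma 3 applies, with $y_t=R_t+\omega_t-R$.

In the first phase $y_t\le0$, so the penalty is inactive, and the phase ends at $(R\hat\sigma,0)$. In each step of the second phase, the penalty lowers both $R_t$ and $\omega_t$ by an amount in $[0,\eta/4]$, while the linear term raises $\omega_t$ by $\eta$. This preserves the stated ranges. The projection is never active, because $R^2+4<36$.

*The gap.* Each step of the second phase raises $y_t$ by at least $\eta/2$. So $y_T\ge1/2$ and $H(y_T)\ge1/32$. The penalty therefore contributes at least $\Delta/32$ to the gap.

The linear term has mean zero, and its coefficient vector has norm $\sqrt2$. Its contribution thus has expected absolute value at most $6\sqrt{2/n}$. By (6), for large $\tau$,

$$\mathbb E\operatorname{gap}_f(x_T)\ge\frac{c_1}{32}\sqrt{\frac{k}{9n}}-\frac9{\sqrt n}-\frac{25}{n^3}\ge\frac{c\,\tau}{\sqrt n}.\qquad∎$$
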